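\documentclass[aps,pra,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lket}[1]{\vert #1\rangle\!\rangle}
\newcommand{\lbra}[1]{\langle\!\langle #1\vert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumptions}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{Robust shadow estimation with gate-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows built from random Clifford gates predict many fidelities of a quantum state with a number of samples that does not grow with the system. The protocol of Chen, Yu, Zeng and Flammia [PRX Quantum 2, 030348 (2021)] keeps this property on an uncharacterized device, provided that all gates suffer the same noise. Here we allow each $n$-qubit Clifford gate its own unknown, arbitrarily correlated noise channel. We ask only that the noise not depend on a preceding layer of single-qubit Clifford gates. Although the measurement channel then has $2^n-1$ unknown eigenvalues, we calibrate it from the all-zero state at a cost bounded independently of $n$. If the eigenvalues are at least $\kappa$, then $\mc O(\kappa^{-2}\eps^{-2}\log M)$ copies of the state predict $M$ observables of unit Hilbert--Schmidt norm to accuracy $\eps$. Calibration takes $\mc O(\kappa^{-2}\eps^{-2})$ rounds once $n$ exceeds a polylogarithm of $1/(\kappa\eps)$. These are the rates known for gate-independent noise, and their dependence on $\kappa$ and $\eps$ is optimal. The proof shows that all such noise acts, up to an exponentially small error, as a mixture of Pauli errors, time-reversed Pauli errors and white noise.
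\end{abstract}
\maketitle

\section{Introduction}

As quantum devices grow, the states they prepare become too large to reconstruct, and one has to settle for estimating selected properties. Shadow estimation~\cite{aaronson,hkp} does this economically. In the scheme of Huang, Kueng and Preskill~\cite{hkp}, each copy of the state is rotated by a random Clifford gate and measured. The fidelities with $M$ pure states are then obtained to accuracy $\eps$ from $\mc O(\eps^{-2}\log M)$ copies, whatever the number $n$ of qubits.

The random gates are noisy, which biases the estimates. Chen, Yu, Zeng and Flammia~\cite{cyzf} removed this bias with a protocol called \textbf{RShadow}, which first runs the experiment on $\ket{\bm 0}=\ket0^{\otimes n}$. For the global Clifford group, their Theorem~2 needs $\tilde{\mc O}(\eps^{-2}F_Z^{-2})$ calibration samples and $\tilde{\mc O}(\eps^{-2}F_Z^{-2}\log M)$ estimation samples, where $F_Z$ is a fidelity of the noise. Its main hypothesis is that one and the same channel follows every gate. The guarantees of Refs.~\cite{koh,onorati} use this hypothesis too. Since different Clifford gates are compiled into different circuits, it is rarely satisfied, and Ref.~\cite{cyzf} left the gate-dependent case open.

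Several works have taken up that problem. Brieger, Heinrich, Roth and Kliesch~\cite{brieger} bounded the bias of unmitigated shadows under gate-dependent noise, and showed that \textbf{RShadow} can make it worse. Their bias bounds are proportional to the noise strength, so more samples do not reduce them. Their variance bound involves the stabilizer norm, which can be exponentially large for a fidelity. Zhang \textit{et al.}~\cite{zhang} and Qin, Li and Zhou~\cite{qin} cancel gate-dependent noise, starting from a characterization of the noise in the circuit.

Closest to the present work are the papers of Farias, Peddinti, Roth and Aolita~\cite{farias} and of Hu \textit{et al.}~\cite{hu}. They observed that an accurate first layer of random single-qubit gates leaves about $2^n$ parameters to calibrate, however noisy the rest of the circuit is. For shallow circuits they fit these parameters with a tensor-network or Pauli--Lindblad ansatz. The guarantee without an ansatz in Ref.~\cite{hu} concerns local observables, and for global Clifford gates it asks for order $4^n\eps^{-2}$ samples. To our knowledge, no efficient calibration has been proved in this model without a structural assumption on the noise.

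In this work we give one. We prove that the sample complexities in Theorem~2 of Ref.~\cite{cyzf} can be attained in the noise model of Refs.~\cite{farias,hu}, with no locality or sparsity assumption, once the system is large enough compared with the number of digits of precision. The measurements on the unknown state are unchanged. What changes is the choice of gates during calibration, and the post-processing.

\section{Preliminaries}

Let $d=2^n$. We use the Liouville notation $\lket A$ for operators, write $\mc U$ for conjugation by $U$, and write $\|A\|_2$ for the Hilbert--Schmidt norm. Bit strings are identified with sets of qubits. The superoperator $\Pi_z$ projects onto the span of the Pauli operators whose support is exactly $z\in\{0,1\}^n$. The global and local Clifford groups are ${\sf Cl}(2^n)$ and ${\sf Cl}_2^{\otimes n}$. All implied constants are universal, and $\log$ has base 2.

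A round of shadow estimation applies a Clifford gate $W$, observes a string $b$, and stores the snapshot $\ket s=W^\dagger\ket b$. For a uniform and noiseless $W$, the mean of $\ket s\!\bra s$ is $\mc M(\rho)$, where~\cite{hkp}
\begin{equation}
\mc M=\Pi_0+\frac1{d+1}\sum_{z\ne0}\Pi_z .
\end{equation}
Applying $\mc M^{-1}$ to the snapshots gives unbiased estimates. These are combined by a \emph{median of means} with parameters $(N,K)$, that is, the median of $K$ averages of $N$ rounds each. As in Ref.~\cite{cyzf}, the $Z$-basis fidelity of a channel is $F_Z(\Lambda)=d^{-1}\sum_b\lbra b\Lambda\lket b$.

\section{Robust shadow estimation with gate-dependent noise}

We write the gate as $W=UV$, with $U\in{\sf Cl}(2^n)$ and $V\in{\sf Cl}_2^{\otimes n}$.

\begin{assumption}\label{asm}
\leavevmode
\begin{itemize}
\item[$\bf A1'$] For every $U$ there is a quantum channel $\Lambda_U$ such that a round with setting $(U,V)$ and input $\rho$ returns $b$ with probability $\lbra b\Lambda_U\,\mc U\mc V\lket\rho$, independently of other rounds.
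\item[$\bf A2$] The state $\ket{\bm 0}$ can be prepared.
\end{itemize}
\end{assumption}

The channels $\Lambda_U$ are unknown, and no relation among them is assumed. They include the readout error and any noise in the first layer that does not depend on $V$. This division into easy and hard gates is the one used in randomized compiling~\cite{rc}. The model of Ref.~\cite{cyzf} is the case $\Lambda_U=\Lambda$, with $UV$ compiled as one gate. We take $\bf A2$ to be exact until Sec.~\ref{sec:sp}.

For independent uniform $U$ and $V$, the measurement channel becomes~\cite{farias,hu}
\begin{equation}\label{eq:channel}
\widetilde{\mc M}=\mc M\mc N,\qquad \mc N=\Pi_0+\sum_{z\neq0}\lambda_z\Pi_z,\qquad |\lambda_z|\le1 .
\end{equation}
Gate-independent noise makes all the $\lambda_z$ equal. Simple faults already break this equality. If the first qubit is fully depolarized with probability $\gamma$ between $V$ and $U$, then $\lambda_z=1-\gamma z_1$. For large $n$, \textbf{RShadow} then assigns a perfect GHZ state the fidelity $(1-3\gamma/4)/(1-\gamma/2)$, however many samples it takes.

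Our first result restricts the possible maps $\mc N$. Let $\mc D_T$ apply an independent, uniformly random $X$, $Y$ or $Z$ to each qubit of $T$. Let $\mc T(\rho)=Y^{\otimes n}\rho^{\mathsf T}Y^{\otimes n}$ be time reversal.

\begin{theorem}[Informal]\label{th:structure-inf}
Under $\bf A1'$ there is a mixture $\mc N^*$ of the maps $\mc D_T$, the maps $\mc T\mc D_T$ and the completely depolarizing channel such that $\|\mc N(\rho)-\mc N^*(\rho)\|_2=\mc O(d^{-1/80})$ for every state $\rho$.
\end{theorem}

Theorem~\ref{th:structure} gives the precise statement. Time reversal is not completely positive, but it cannot be left out. It permutes the vectors of every stabilizer basis, so a gate-dependent bit flip can imitate it exactly.

Errors on a large set $T$ are nearly invisible in Hilbert--Schmidt norm. It therefore suffices to sample the errors of low weight, and a short syndrome identifies these. To obtain a syndrome, we choose $U$ so that it measures $m$ stabilizers of the product state $V\ket{\bm0}$. The danger is that such special gates might have atypical noise. We show that, for $m$ up to a small multiple of $\sqrt n$, the randomness of $V$ hides the choice: the distribution of $U$ stays close to uniform.

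Syndromes are decoded with a weight function $\theta:\{0,1\}^n\to[0,1]$. For an integer $w\ge1$ and $j=\min\{|x|,n-|x|\}$, our main choice is
\begin{equation}\label{eq:theta}
\theta(x)=\begin{cases}\Pr[\mathrm{Binomial}(j,\tfrac12)\le w],&j\le4w,\\0,&j>4w.\end{cases}
\end{equation}
The strings near $1^n$ account for time reversal. Let $\mc B$ be the support of $\theta$, and put $\mc K(y)=\sum_x\theta(x)(-1)^{x\cdot y}$.

\begin{protocol}\label{proto}
The parameters are $\kappa,m,\theta,N_1,K_1,N_2,K_2$.
\begin{enumerate}
\item \emph{Calibration.} Draw a uniform $m$-dimensional subspace $H\subseteq\F_2^n$ and an independent uniform $V$. Draw $U$ uniformly, subject to $WZ^hW^\dagger$ being diagonal for all $h\in H$. Run the setting $(U,V)$ on $\ket{\bm0}$, and set
\begin{equation}\label{eq:single}
\hat\lambda_z^{(r)}=\frac{d-1}{d\,(2^m-1)}\sum_{h\in H\setminus\{0\}}\bra sZ^h\ket s\,\mc K(h\oplus z).
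\end{equation}
\item After $R_C=N_1K_1$ such rounds, let $\hat\lambda_z$ be the larger of $\kappa$ and the median of means of the $\hat\lambda^{(r)}_z$.
\item \emph{Estimation.} Run independent uniform $U,V$ on $\rho$. For each observable $O_i$, set
\begin{equation}
\hat o_i^{(r)}=\frac{\Tr O_i}{d}+(d+1)\sum_{z\ne0}\hat\lambda_z^{-1}\bra s\Pi_z(O_i)\ket s .
\end{equation}
\item After $R_E=N_2K_2$ such rounds, return the median of means $\hat o_i$.
\end{enumerate}
\end{protocol}

\section{Performance with the global Clifford group}

The main result is the following.

\begin{theorem}[Informal]\label{th:main-inf}
Suppose that Assumptions~\ref{asm} hold and that all $\lambda_z\ge\kappa>0$. Let $\ell=\log(4/(\kappa\eps))$. With
\begin{equation}
R_C=\mc O\big(\Gamma\kappa^{-2}\eps^{-2}\big),\qquad R_E=\mc O\big(\kappa^{-2}\eps^{-2}\log M\big),
\end{equation}
Protocol~\ref{proto} estimates $\Tr(O_i\rho)$ to accuracy $\eps$ for any $M$ observables with $\Tr O_i^2\le1$, with high probability. Here $\Gamma=\mc O(1)$ if $n\ge C\ell^2\log^2\ell$ for a universal constant $C$, and $\Gamma\le2^{\mc O(\ell\log\ell)}$ for every $n$.
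\end{theorem}

The precise version is Theorem~\ref{th:main}. The hypothesis on the $\lambda_z$ follows from familiar conditions.
\begin{itemize}
\item For gate-independent noise one can take $\kappa=(dF_Z-1)/(d-1)$. In the regime $\Gamma=\mc O(1)$ this recovers the rates of Ref.~\cite{cyzf}.
\item For arbitrary channels one can take $\kappa=2\min_UF_Z(\Lambda_U)-1$. When $n\ge C\ell$, the theorem also holds with $\kappa=2\bar F-1$, where $\bar F=\E_UF_Z(\Lambda_U)$. Some gates may then fail completely.
\item If the circuit for $U$ and the readout have independent Pauli faults with probabilities $p_{U,j}<1/2$, one can take $\kappa=\min_U\prod_j(1-2p_{U,j})$. This allows fidelities far below $1/2$.
\end{itemize}

The condition $n\ge C\ell^2\log^2\ell$ can always be met by appending qubits in the state $\ket0$ and multiplying each $O_i$ by the corresponding projector. This preserves $\Tr O_i^2$. The assumptions are then needed for the larger register.

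One step of the proof is a variance bound. For traceless $A$, the estimator $(d+1)\bra sA\ket s$ has second moment at most $7\Tr A^2$ under $\bf A1'$. In this model it removes the stabilizer norm from Theorem~4 of Ref.~\cite{brieger}.

The numbers $\hat\lambda_z$ need not be tabulated. Each can be computed on demand in time $R_C|\mc B|\,\mathrm{poly}(n)$, and $|\mc B|=n^{\mc O(\ell)}$. If $O_i$ is a stabilizer state, fewer than two Pauli operators contribute to $\hat o_i^{(r)}$ on average. The expected running time is then polynomial in $n$ at fixed $\kappa$ and $\eps$.

\section{Robustness against state preparation noise}\label{sec:sp}

Like \textbf{RShadow}, the protocol tolerates a preparation error that is linear in the target accuracy.

\begin{theorem}\label{th:sp}
Suppose that calibration uses a fixed state $\rho_{\bm0}$ with $\bra{\bm0}\rho_{\bm0}\ket{\bm0}\ge1-\kappa\eps/600$. In the regime $\Gamma=7$ of Theorem~\ref{th:main}, that theorem holds without change.
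\end{theorem}

See Appendix~\ref{app:sp} for the proof.

\section{Limits of calibration}

The next theorem shows that the rates, the fidelity threshold $1/2$ and the assumption on the first layer cannot be improved. It also shows that some overhead at very high precision is unavoidable for protocols of this form. Here a protocol uses $R_C$ rounds on $\ket{\bm0}$ and $R_E$ rounds on $\rho$. It must estimate one pure-state fidelity to accuracy $\eps$ with probability $2/3$.

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\kappa\le1/2$ and $\eps\le1/15$. Any protocol, even an adaptive one, that works whenever $\min_UF_Z(\Lambda_U)\ge(1+\kappa)/2$ has $R_C,R_E=\Omega(\kappa^{-2}\eps^{-2})$. For $\kappa=0$ no protocol works.
\item[(ii)] Let the noise depend also on the class of $V$ modulo Pauli operators, with all fidelities at least $1-\gamma$. Then no protocol works for $\eps<\gamma/2$.
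\item[(iii)] Let $n\ge16$ be a multiple of $4$ and let $\eps\le1/(20d)$. Consider a protocol that first calibrates in any way, then measures $\rho$ with independent uniform $U,V$, and only then receives the observable. If it works whenever all $\lambda_z\ge1/2$, then $R_C+R_E=\Omega(d^{1/8}\eps^{-2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (iii), the overhead $2^{\mc O(\ell\log\ell)}$, which is valid for all $n$, cannot be replaced by $2^{o(\ell)}$.

\section{Concluding remarks}

We have shown that efficient calibration of global Clifford shadows needs gate independence for only one layer of single-qubit gates. The rest of the noise can depend on the gate in any way.

The result is asymptotic. The constants in the conditions on $n$ are large, and we make no claim about performance at present system sizes. Our bias bound is in terms of $\|O\|_2$, whereas Theorem~1 of Ref.~\cite{cyzf} obtains $\|O\|_\infty$ for gate-independent noise. We also do not know the optimal calibration cost when $n$ lies between $\ell$ and $\ell^2\log^2\ell$. Finally, it would be useful to find an analogue of Theorem~\ref{th:structure-inf} for the shallow circuits of Refs.~\cite{farias,hu}.

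\appendix

\section{Preliminaries}

\subsection{Pauli operators and Lagrangians}

The Hermitian Pauli operators $P_a$ are labeled by $a\in\sfP=\F_2^{2n}$. We write $z(a)$ for the support of $P_a$, $|a|$ for its weight, and $A_a=\Tr(AP_a)$. The commutation sign $\chi_c(a)=\pm1$ of $P_c$ and $P_a$ defines a symplectic form. A subspace is \emph{isotropic} if its operators commute, and \emph{Lagrangian} if it is isotropic of dimension $n$.

There are $\prod_{i=1}^n(2^i+1)$ Lagrangians. Those containing an $r$-dimensional isotropic subspace $J$ correspond to the Lagrangians of $J^\perp/J$. So a uniform Lagrangian contains $J$ with probability
\begin{equation}\label{eq:pi}
\pi_r=\prod_{i=0}^{r-1}\frac1{2^{n-i}+1}.
\end{equation}
For a Clifford gate $U$, let $Ua$ be the label of $\pm UP_aU^\dagger$, and let $L_U$ be the Lagrangian of those $a$ for which $UP_aU^\dagger$ is diagonal. Every Lagrangian equals $L_U$ for the same number of gates.

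Put $\omega(a)=(-1)^{|a|}$, so that $\mc T(P_a)=\omega(a)P_a$. A check on one qubit gives
\begin{equation}\label{eq:omega}
\omega(a+c)=\omega(a)\omega(c)\chi_c(a),\qquad \sum_a\omega(a)\chi_c(a)=\pm d .
\end{equation}
By the first identity, $\omega$ restricts to a character of every Lagrangian, a fact familiar from Ref.~\cite{rains}. We use three orthonormal bases of $\mathbb R^{\sfP}$,
\begin{equation}\label{eq:bases}
\{\delta_c\}_{c\in\sfP},\qquad\{\chi_c/d\}_{c\in\sfP},\qquad\{\omega\chi_c/d\}_{c\in\sfP},
\end{equation}
where $\delta_c$ is the indicator of $c$. Vectors from different bases have inner product $\pm1/d$.

\subsection{Twirling}

Random Pauli gates turn the noise into classical bit flips~\cite{rc,berg}. Define the distribution
\[
q_U(e)=d^{-1}\sum_x\lbra{x\oplus e}\Lambda_U\lket x,\qquad\text{so that}\quad q_U(0)=F_Z(\Lambda_U).
\]

\begin{lemma}\label{le:twirl}
In either stage of Protocol~\ref{proto}, condition on $U$, on $H$ if present, and on the class of $V$ modulo Pauli operators. Fix a representative $V$ and let $W=UV$. The snapshot is distributed as $W^\dagger\ket{b\oplus e}$, where $b$ is the noiseless outcome and $e\sim q_U$ is independent of $b$.
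\end{lemma}

\begin{proof}
The law of the setting is invariant under $V\mapsto VP_c$. So the applied gate is $X^yZ^{y'}W$, up to a phase, with $y,y'$ uniform. Let $\tau=W\rho W^\dagger$. The snapshot is $W^\dagger\ket{b'}$ with probability
\[
\E_{y,y'}\bra{b'\oplus y}\Lambda_U(X^yZ^{y'}\tau Z^{y'}X^y)\ket{b'\oplus y}=\sum_b\bra b\tau\ket b\,q_U(b\oplus b'),
\]
because the average over $y'$ removes the off-diagonal entries of $\tau$.
\end{proof}

The flip $e$ defines a character $\xi$ of $L=L_U$: if $UP_aU^\dagger=\pm Z^y$, then $\xi(a)=(-1)^{e\cdot y}$. With the conditioning of the lemma, and given $e$,
\begin{equation}\label{eq:mean}
\E\bra sP_a\ket s=\one[Va\in L]\,\xi(Va)\,\rho_a .
\end{equation}
In both stages, $U$ is uniform among the gates with $L_U=L$ once $L$, $V$ and $H$ are given. Hence \emph{the conditional law of $\xi$ depends only on $L$ and is the same in both stages}.

In the estimation stage, $Va$ is uniform among the labels with support $z(a)$. Averaging Eq.~\eqref{eq:mean} gives Eq.~\eqref{eq:channel}, with
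\begin{equation}\label{eq:lambda}
\lambda_z=(d+1)\,3^{-|z|}\;\E\sum_{a\in L:\,z(a)=z}\xi(a)\qquad(L\text{ uniform}).
\end{equation}
Equivalently, $\lambda_z=\E\,\xi(a)$, where $a$ is uniform with support $z$ and $L$ is uniform among the Lagrangians containing $a$. The lower bounds on $\lambda_z$ listed after Theorem~\ref{th:main-inf} follow from this form. We set $\lambda_0=0$ as a convention.

\subsection{Sector weights}

For a state $\rho$ and a function $g$ on $\{0,1\}^n$, define
\begin{equation}
\mu(z)=\|\Pi_z\rho\|_2^2=d^{-1}\sum_{a:\,z(a)=z}\rho_a^2,\qquad \|g\|_\rho^2=\sum_{z\ne0}\mu(z)g_z^2 .
\end{equation}
Note that $\sum_z\mu(z)=\Tr\rho^2\le1$. For $\rho=\ket{\bm0}\!\bra{\bm0}$, the weights $\mu$ are uniform.

\begin{lemma}\label{le:sector}
We have $d\,\mu(z)\le2^{|z|}$. For every set $T$ of qubits and every $t\in[0,1]$,
\[
\sum_z\mu(z)\,t^{|z\cap T|}\le\Big(\frac{1+t}2\Big)^{|T|}.
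\]
\end{lemma}

\begin{proof}
If $\rho^S$ is the reduced state on $S$, then $d\sum_{z\subseteq S}\mu(z)=2^{|S|}\Tr(\rho^S)^2\le2^{|S|}$. This gives the first claim. Let $T'$ contain each element of $T$ independently with probability $1-t$. The sum in the second claim equals $\E\sum_{z:\,z\cap T'=\emptyset}\mu(z)$, which is at most $\E\,2^{-|T'|}=((1+t)/2)^{|T|}$.
\end{proof}

\section{Sums over a random Lagrangian}

The noise may choose $\xi$ after seeing $L$, so we must control all characters of $L$ at once. We do this with a moment inequality, similar in spirit to global hypercontractivity~\cite{ekl}. The expansion in Step~1 is an analogue of the moment formula for stabilizer states of Gross, Nezami and Walter~\cite{gnw}. When $f$ is the indicator of a Lagrangian, the moments are known exactly; see, e.g., Ref.~\cite{cho}.

For $f:\sfP\to\mathbb R$, let $\|f\|$ be the Euclidean norm. Let $\alpha(f)$ be the maximum of $\|f\|/\sqrt d$ and the absolute values of all coefficients of $f$ in the three bases~\eqref{eq:bases}.

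\begin{lemma}\label{le:moment}
For a uniform Lagrangian $L$ and every even $k\ge2$,
\begin{align}
\E\Big(\sum_{a\in L}f(a)\Big)^k&\le2^{k(k+1)/2}\alpha(f)^k,\label{eq:moment}\\
\E\max_\xi\Big|\sum_{a\in L}f(a)\xi(a)\Big|&\le3\cdot2^{\sqrt{2n}}\,\alpha(f),\label{eq:max}
\end{align}
where $\xi$ ranges over the characters of $L$. If $f(0)=0$, then also
\begin{equation}\label{eq:second}
\E\Big(\sum_{a\in L}f(a)\Big)^2\le\Big(d^{-1}\sum_af(a)\Big)^2+\frac2d\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an exact expansion.} Regard $v=(v_1,\dots,v_k)\in\sfP^k$ as a $2n\times k$ matrix with row space $R(v)\subseteq\F_2^k$. For a subspace $S\subseteq\F_2^k$ and a symmetric binary $k\times k$ matrix $B$ with zero diagonal, define
\[
\psi_{S,B}(v)=d^{-\dim S}\,\one[R(v)\subseteq S]\prod_{i<j}\chi_{v_i}(v_j)^{B_{ij}} .
\]
This is a unit vector in $(\mathbb R^{\sfP})^{\otimes k}$. We claim that, with $B$ uniform,
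\begin{equation}\label{eq:expand}
\Pr[v_1,\dots,v_k\in L]\,\prod_{i=0}^{k-1}(1+2^i/d)=\sum_S2^{\binom{\dim S}2}\,\E_B\,\psi_{S,B}(v).
\end{equation}
Both sides vanish unless the $v_i$ commute. Suppose that they commute and have rank $r$. The number of $S\supseteq R(v)$ of dimension $r+j$ is the Gaussian binomial coefficient $\binom{k-r}{j}_2$. The $q$-binomial theorem states that
\[
\sum_j\binom Nj_{\!2}2^{\binom j2}t^j=\prod_{i=0}^{N-1}(1+2^it).
\]
With $N=k-r$ and $t=2^r/d$, it shows that the right side of Eq.~\eqref{eq:expand} is $d^{-r}2^{\binom r2}\prod_{i=r}^{k-1}(1+2^i/d)$. By Eq.~\eqref{eq:pi}, so is the left side.

With $N=k$ and $t=1$, the same theorem gives $\sum_S2^{\binom{\dim S}2}=\prod_{i<k}(1+2^i)\le2^{k(k+1)/2}$. Thus Eq.~\eqref{eq:moment} will follow from
\begin{equation}\label{eq:overlap}
|\langle\psi,f^{\otimes k}\rangle|\le\alpha(f)^k\qquad\text{for each }\psi=\psi_{S,B}.
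\end{equation}

\emph{Step 2: the symmetries of $\psi$.} For $(x,y)\in\F_2^2$ and $u\in\sfP$, let
\[
(D_{x,y}(u)f)(a)=\chi_u(a)^yf(a+xu).
\]
These are real symmetric Pauli operators on $2n$ qubits. For $(x,y)=(0,1),(1,0),(1,1)$, the family $\{D_{x,y}(u)\}_u$ is diagonal in the first, second and third basis of~\eqref{eq:bases}, respectively. By Eq.~\eqref{eq:omega}, the eigenvalues on the vector labeled $c$ are $\chi_c(u)$, $\chi_c(u)$ and $\omega(u)\chi_c(u)$. In each case they determine $c$.

For $g=(x,y)\in\F_2^k\times\F_2^k$, put $D_g(u)=\bigotimes_iD_{x_i,y_i}(u)$. Let
\[
\mathsf G=\{(x,y):x\in S,\ y+Bx\in S^\perp\},
\]
where $S^\perp$ refers to the ordinary dot product. This space has dimension $k$. Since $B$ is symmetric, any two of its elements satisfy
\begin{equation}\label{eq:iso}
x\cdot y'+x'\cdot y=0 .
\end{equation}
For $x\in S$, the substitution $v_i\mapsto v_i+x_iu$ preserves the condition $R(v)\subseteq S$ and multiplies $\psi(v)$ by $\chi_u(vBx)$. Also $v(y+Bx)=0$ whenever $R(v)\subseteq S$ and $(x,y)\in\mathsf G$. Hence $D_g(u)\psi=\psi$ for all $g\in\mathsf G$ and $u\in\sfP$.

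The labels of these operators span $\mathsf G\otimes\sfP$, which has dimension $2nk$. So $\psi$ is a stabilizer state on $2nk$ qubits, and this span labels its whole stabilizer group. Call $I\subseteq\{1,\dots,k\}$ \emph{free} if no nonzero element of $\mathsf G$ is supported in $I$. In that case no nonzero element of $\mathsf G\otimes\sfP$ is supported in $I$ either. The reduced state of $\psi$ on $I$ is then maximally mixed, with eigenvalues $d^{-2|I|}$.

\emph{Step 3: proof of Eq.~\eqref{eq:overlap}.} Choose disjoint free sets $I,I'$ with $|I|+|I'|$ as large as possible. For each remaining index $j$, maximality gives $g_j,g_j'\in\mathsf G$, supported in $I\cup\{j\}$ and $I'\cup\{j\}$ respectively, and both nonzero at $j$. Their supports meet only at $j$, so Eq.~\eqref{eq:iso} forces their components at $j$ to be equal. Expand the $j$th tensor factor in the basis associated with this common component. This gives
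\[
\psi=\sum_\phi\psi_\phi\otimes\phi,
\]
where $\phi$ runs over a product basis of the remaining factors. View $\psi_\phi$ as a matrix with rows belonging to $I$ and columns belonging to $I'$.

By invariance under $D_{g_j}(u)$, the columns of $\psi_\phi$ lie in an eigenspace of the part of $D_{g_j}(u)$ acting on $I$. The eigenvalue is that of the $j$th factor of $\phi$. These eigenvalues determine $\phi$, so different $\psi_\phi$ have orthogonal column spaces. The elements $g_j'$ show in the same way that they have orthogonal row spaces.

Since $I$ and $I'$ are free, the sums $\sum_\phi\psi_\phi\psi_\phi^{\mathsf T}$ and $\sum_\phi\psi_\phi^{\mathsf T}\psi_\phi$ are $d^{-2|I|}$ and $d^{-2|I'|}$ times the identity. Each $\psi_\phi$ therefore has operator norm at most $d^{-(|I|+|I'|)/2}$. By the two orthogonality properties,
\[
\Big\|\sum_\phi\big\langle\phi,f^{\otimes(k-|I|-|I'|)}\big\rangle\,\psi_\phi\Big\|_\infty\le\alpha(f)^{k-|I|-|I'|}\,d^{-(|I|+|I'|)/2}.
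\]
Evaluating this matrix between $f^{\otimes|I|}$ and $f^{\otimes|I'|}$, and using $\|f\|\le\sqrt d\,\alpha(f)$, proves Eq.~\eqref{eq:overlap}.

\emph{Step 4: the other two bounds.} Multiplication by $\chi_c$ permutes each basis up to signs, so $\alpha(f\chi_c)=\alpha(f)$. Each character of $L$ is the restriction of exactly $d$ of the $d^2$ functions $\chi_c$. By Eq.~\eqref{eq:moment}, the $k$th moment of the maximum in Eq.~\eqref{eq:max} is thus at most $d\,2^{k(k+1)/2}\alpha(f)^k$. Choosing the even $k$ in $[\sqrt{2n},\sqrt{2n}+2)$ and taking the $k$th root gives Eq.~\eqref{eq:max}.

For $k=2$ and $f(0)=0$, pairing the right side of Eq.~\eqref{eq:expand} with $f^{\otimes2}$ gives
\[
\Big(d^{-1}\sum_af(a)\Big)^2+d^{-1}\|f\|^2+d^{-2}\sum_{a,c}f(a)\chi_a(c)f(c).
\]
The matrix with entries $\chi_a(c)/d$ is orthogonal, so the last term is at most $d^{-1}\|f\|^2$. This proves Eq.~\eqref{eq:second}.
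\end{proof}

\section{Structure of gate-dependent noise}

Let $\mc E=\{c\in\sfP:|c|\le n/20\}$. Its size satisfies
\[
|\mc E|\le64^{n/20}\sum_c64^{-|c|}=64^{n/20}(67/64)^n\le d^{3/8}.
\]
The map $\mc T^\sigma\mc D_T$ has eigenvalue $(-1)^{\sigma|z|}(-1/3)^{|z\cap T|}$ on the range of $\Pi_z$. So the following theorem implies Theorem~\ref{th:structure-inf}, with the missing probability assigned to complete depolarization.

\begin{theorem}\label{th:structure}
Under $\bf A1'$ there are weights $p(\sigma,c)\ge0$ on $\{0,1\}\times\mc E$, with sum at most $1$ and $p(0,0)\ge\bar F-4d^{-1/4}$, such that
\begin{equation}
\lambda^*_z=\sum_{\sigma,c}p(\sigma,c)\,(-1)^{\sigma|z|}\,(-1/3)^{|z\cap z(c)|}
\end{equation}
satisfies $\|\lambda-\lambda^*\|_\rho=\mc O(d^{-1/80})$ for every state $\rho$.
\end{theorem}

\begin{proof}
Let $L$ be uniform, and set $p_0(\sigma,c)=\Pr[\xi=\omega^\sigma\chi_c\text{ on }L]$. Then $p_0(0,0)=\bar F$. Let $\zeta$ be the product of two distinct functions of the form $\omega^\sigma\chi_c$. By Eq.~\eqref{eq:omega}, $|\sum_a\zeta(a)|\le d$, so the two functions agree on $L$ with probability
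\[
\E\,d^{-1}\sum_{a\in L}\zeta(a)\le d^{-1}\Big(1+\frac{d-1}{d+1}\Big)\le\frac2d .
\]
The number of functions that match $\xi$ is at most one plus the number of pairs that agree on $L$. Hence $\sum p_0\le1+4|\mc E|^2/d\le1+4d^{-1/4}$. We take $p=p_0/(1+4d^{-1/4})$.

Fix $\rho$. Put $g_z=(\lambda_z-\lambda_z^*)/2\in[-1,1]$ for $z\ne0$, and $g_0=0$. Define
\[
f(a)=d\,\mu(z)\,g_z\,3^{-|z|},\qquad z=z(a).
\]
By Eq.~\eqref{eq:lambda},
\begin{equation}\label{eq:test}
\E\sum_{a\in L}f(a)\xi(a)=\frac d{d+1}\sum_z\mu(z)g_z\lambda_z .
\end{equation}
The coefficients of $f$ in the three bases are $f(c)$, $f_0(c)$ and $f_1(c)$, where
\[
f_\sigma(c)=\langle f,\omega^\sigma\chi_c/d\rangle=\sum_z\mu(z)g_z(-1)^{\sigma|z|}(-1/3)^{|z\cap z(c)|}.
\]
Lemma~\ref{le:sector} bounds all three by $(2/3)^{|c|}$ in absolute value. It also gives
\[
\frac{\|f\|^2}d\le\sum_zd\,\mu(z)^23^{-|z|}\le\sum_z\mu(z)(2/3)^{|z|}\le(5/6)^n .
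\]

Now remove the low-weight part in each basis:
\begin{equation}\label{eq:split}
f'=f-\sum_{c\in\mc E}f(c)\delta_c-\sum_{\sigma}\sum_{c\in\mc E}f_\sigma(c)\,\omega^\sigma\chi_c/d .
\end{equation}
We have subtracted three orthogonal projections of $f$, so $\|f'\|\le4\|f\|$. Because different bases have overlaps $\pm1/d$, every coefficient of $f'$ is at most $(2/3)^{n/20}+2|\mc E|/d$ in absolute value. Thus $\alpha(f')=\mc O(d^{-1/35})$, and Eq.~\eqref{eq:max} yields
\[
\E\Big|\sum_{a\in L}f'(a)\xi(a)\Big|=\mc O(d^{-1/40}).
\]
Since $f(0)=0$, the $\delta_c$ terms of Eq.~\eqref{eq:split} contribute at most $|\mc E|/(d+1)$ in absolute value to Eq.~\eqref{eq:test}. By orthogonality of the characters of $L$, the remaining terms contribute exactly
\[
\sum_{\sigma,c}p_0(\sigma,c)f_\sigma(c)=(1+4d^{-1/4})\sum_z\mu(z)g_z\lambda_z^* .
\]
Together, these estimates give $\frac12\|\lambda-\lambda^*\|_\rho^2=\sum_z\mu(z)g_z(\lambda_z-\lambda_z^*)=\mc O(d^{-1/40})$.
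\end{proof}

\section{Sample complexity with the global Clifford group}

\subsection{Calibration procedure}

Define the filter $(\Theta g)_z=d^{-1}\sum_hg_h\,\mc K(h\oplus z)$. It multiplies the function $z\mapsto(-1)^{x\cdot z}$ by $\theta(x)$. We first show that it barely changes $\lambda$. The proof views a Pauli error through a random product basis, as in Ref.~\cite{fo}, and truncates at low weight, as is common in learning theory~\cite{hcp}.

\begin{lemma}\label{le:filter}
For $\theta$ as in Eq.~\eqref{eq:theta} and every state $\rho$,
\[
\|\lambda-\Theta\lambda\|_\rho\le2(3/4)^w+\mc O(|\mc B|\,d^{-1/80}).
\]
\end{lemma}

\begin{proof}
Let $|T|\le n/20$ and $g_z=(-1/3)^{|z\cap T|}$. Declare each element of $T$ to be absent, unmarked or marked, independently and with equal probabilities. Let $x$ be the set of elements that are not absent, and let $y\subseteq x$ be the set of marked ones. Then
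\[
g_z=\E(-1)^{x\cdot z},\qquad(\Theta g)_z=\E\,\theta(x)(-1)^{x\cdot z}.
\]
If $|x|\le4w$, then $\theta(x)=\Pr[|y|\le w\mid x]$. Otherwise $\theta(x)=0$, and that probability is at most $e^{-w/2}$ by Hoeffding's inequality. So
\[
|g_z-(\Theta g)_z|\le e^{-w/2}+\big|\E\,\one[|y|>w]\,(-1)^{x\cdot z}\big| .
\]
Given $y$, each element of $T\setminus y$ lies in $x$ independently with probability $1/2$. The conditional mean of $(-1)^{x\cdot z}$ therefore vanishes unless $z\cap T\subseteq y$, an event of probability $3^{-|z\cap T|}$. Hence the last term is at most $\one[|T|>w]\,3^{-|z\cap T|}$. Lemma~\ref{le:sector} with $t=1/9$ gives
\[
\|g-\Theta g\|_\rho\le e^{-w/2}+(5/9)^{w/2}\le2(3/4)^w .
\]
Since $\theta$ is invariant under complementing $x$, the same bound holds for $(-1)^{|z|}g_z$. By convexity it holds for $\lambda^*$.

Finally, $|\mc K|\le|\mc B|$ implies that, for every $z$,
\[
|(\Theta\lambda-\Theta\lambda^*)_z|\le\frac{|\mc B|}d\sum_h|\lambda_h-\lambda_h^*|\le|\mc B|\big(d^{-1}+\|\lambda-\lambda^*\|_{\ket{\bm0}\!\bra{\bm0}}\big).
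\]
Apply Theorem~\ref{th:structure} to $\ket{\bm0}\!\bra{\bm0}$ and to $\rho$, and use the triangle inequality.
\end{proof}

Next we show that one round estimates $\Theta\lambda$ with small bias and bounded second moment. The bias bound is a second-moment argument of the kind used for quiet planting~\cite{quiet}.

\begin{proposition}\label{prop:round}
Let $\theta:\{0,1\}^n\to[0,1]$ have support $\mc B$ with $|\mc B|\ge2$. The following hold for every $z$.
\begin{enumerate}
\item[(a)] If $m=1$, then $\E\hat\lambda^{(r)}_z=(\Theta\lambda)_z$ and $\E(\hat\lambda^{(r)}_z)^2\le|\mc B|$.
\item[(b)] If $2m\le n$, then $|\E\hat\lambda^{(r)}_z-(\Theta\lambda)_z|\le|\mc B|\,2^{m^2+1}d^{-1/8}$.
\item[(c)] If $2^m\ge|\mc B|^2$, then $\E(\hat\lambda^{(r)}_z)^2\le7$. This remains true for any input state.
\end{enumerate}
\end{proposition}

\begin{proof}
Pick $h$ uniformly from $H\setminus\{0\}$, and let $a$ be the label of $VZ^hV^\dagger$. Then $h$ is a uniform nonzero string, and $a$ is uniform with support $h$. By Eq.~\eqref{eq:mean},
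\begin{equation}\label{eq:roundmean}
\E\hat\lambda_z^{(r)}=\frac{d-1}d\,\E\big[\xi(a)\,\mc K(h\oplus z)\big].
\end{equation}
If, given $a$, the Lagrangian $L$ is uniform among those containing $a$, then this equals $(\Theta\lambda)_z$ by Eq.~\eqref{eq:lambda}.

(a) For $m=1$, $L$ has exactly that law. The second-moment bound follows from Parseval's identity, $\sum_y\mc K(y)^2=d\sum_x\theta(x)^2\le d\,|\mc B|$.

(b) Condition on $a$ and work in $a^\perp/\langle a\rangle$. Put $n'=n-1$ and $t=m-1$, and let $\pi_r$ now denote Eq.~\eqref{eq:pi} with $n'$ in place of $n$. Let $Q$ be the image of the Lagrangian that stabilizes $V\ket{\bm0}$. The planted operators form a uniform $t$-dimensional subspace $J\subseteq Q$, and $L$ is uniform subject to containing $J$. Its density with respect to the uniform law is
\[
D(L)=\pi_t^{-1}\,\E_{Q,J}\,\one[J\subseteq L].
\]
With an independent copy $(Q',J')$, and with $L$ uniform,
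\begin{equation}\label{eq:chi}
\E_LD(L)^2=\E_{Q,J,Q',J'}\,\frac{\Pr_L[J+J'\subseteq L]}{\pi_t^2}.
\end{equation}
Equation~\eqref{eq:pi} gives $\pi_{2t}/\pi_t^2\le2^{t^2}$, and $\pi_{2t-j}/\pi_{2t}\le2^{(n'-t+1)j}$ for $j\le t$. Fix $Q,J,Q'$ and average the ratio in Eq.~\eqref{eq:chi} over $J'$.

Suppose first that $J\cap Q'=0$. Then $\dim(J+J')=2t$, and $J^\perp\cap Q'$ has codimension $t$ in $Q'$. So $J+J'$ is isotropic with probability at most $2^{-t^2}$, and the average is at most $1$.

In general, $J$ has at most $2^{tj}$ subspaces of dimension $j$, and each lies in $J'$ with probability at most $2^{(t-n')j}$. Summing over $j=\dim(J\cap J')$ bounds the average by
\[
2^{t^2}\sum_{j=0}^t2^{tj}\,2^{(t-n')j}\,2^{(n'-t+1)j}\le2^{2t^2+t+1}.
\]

Let $\Delta$ be the number of qubits on which the two product bases differ. Then $Q\cap Q'$ has codimension $\Delta$ in $Q$, so $\Pr_J[J\cap Q'\ne0]\le2^{t-\Delta}$. Consequently
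\[
\E_L(D-1)^2\le2^{2m^2}\,\E\,2^{-\Delta}.
\]
Given $a$, the two bases agree on $h$ and are independent and uniform on the other qubits. So $\E\,2^{-\Delta}=(2/3)^{n-|h|}$, whose average over $h\ne0$ is at most $2(5/6)^n\le2d^{-1/4}$. By Cauchy--Schwarz, $\E_a\E_L|D-1|\le2^{m^2+1}d^{-1/8}$. The conditional law of $\xi$ depends only on $L$, and the integrand in Eq.~\eqref{eq:roundmean} is bounded by $|\mc B|$. This proves (b).

(c) For every outcome, $h\mapsto\bra sZ^h\ket s$ is a character of $H$. Call $x\in\mc B$ \emph{consistent} if this character equals $(-1)^{x\cdot h}$. Then
\[
\sum_{h\in H\setminus\{0\}}\bra sZ^h\ket s(-1)^{x\cdot h}=2^m\,\one[x\text{ is consistent}]-1 .
\]
If $\nu$ strings are consistent, Eq.~\eqref{eq:single} gives $|\hat\lambda^{(r)}_z|\le\nu+|\mc B|/(2^m-1)\le\nu+1$. Any two consistent strings differ by a vector orthogonal to $H$. A fixed nonzero vector has this property with probability at most $2^{-m}$. So $\E\,\nu(\nu-1)\le|\mc B|^22^{-m}\le1$, however the outcome depends on $H$. For integers $\nu\ge0$ we have $(\nu+1)^2\le4+3\nu(\nu-1)$, and (c) follows.
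\end{proof}

These two results determine the cost of calibration.

\begin{theorem}\label{th:cal}
There are universal constants $C_1\le C_2$ with the following property. Let $\kappa,\eps,\delta\in(0,1]$, $\eta=\kappa\eps$ and $\ell=\log(4/\eta)$. Suppose that Assumptions~\ref{asm} hold, together with one of the conditions
\begin{enumerate}
\item[(H1)] $\lambda_z\ge\kappa$ for all $z\ne0$;
\item[(H2)] $2\bar F-1\ge\kappa$ and $n\ge C_1\ell$.
\end{enumerate}
One can choose $m$, $\theta$ and $\Gamma\le2^{\mc O(\ell\log\ell)}$, depending only on $n$ and $\eta$, with $\Gamma=7$ whenever $n\ge C_2\ell^2\log^2\ell$, such that the following holds. With
\[
N_1=\lceil1000\,\Gamma/\eta^2\rceil,\qquad K_1=\lceil32\ln(2/\delta)\rceil,
\]
for each fixed state $\rho$ we have $\|\hat\lambda-\lambda\|_\rho\le\eta/2$ with probability at least $1-\delta/2$.
\end{theorem}

\begin{proof}
Take $w=\lceil10\ell\rceil$ in Eq.~\eqref{eq:theta}, so that $2(3/4)^w\le\eta/100$. For large enough $C_1$, the condition $n\ge C_1\ell$ implies
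\[
|\mc B|\le2\Big(\frac{en}{4w}\Big)^{4w}\le d^{1/200},
\]
and makes the second term in Lemma~\ref{le:filter} at most $\eta/200$. There are three cases.
\begin{itemize}
\item If $n\ge C_2\ell^2\log^2\ell$, take $m=\lceil2\log|\mc B|\rceil=\mc O(\ell\log n)$ and $\Gamma=7$. For large enough $C_2$ we have $m^2\le n/100$, and the bound in Proposition~\ref{prop:round}(b) is at most $\eta/200$.
\item If $C_1\ell\le n<C_2\ell^2\log^2\ell$, take $m=1$ and $\Gamma=|\mc B|\le2^{\mc O(\ell\log\ell)}$.
\item If $n<C_1\ell$, take $m=1$ and replace $\theta$ by the constant $1$. Then $\Theta$ is the identity. Take $\Gamma=d\le2^{C_1\ell}$.
\end{itemize}
In every case,
\begin{equation}\label{eq:beta}
\beta:=\|\E\hat\lambda^{(r)}-\lambda\|_\rho\le\eta/50,\qquad\E(\hat\lambda_z^{(r)})^2\le\Gamma .
\end{equation}

From here on we use only $\beta\le0.03\,\eta$. Each batch mean $\bar\lambda^{(j)}$ satisfies
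\[
\E\|\bar\lambda^{(j)}-\lambda\|_\rho^2\le\beta^2+\Gamma/N_1\le\eta^2/512 .
\]
Call a batch good if $\|\bar\lambda^{(j)}-\lambda\|_\rho\le\eta/8$. By Markov's inequality this has probability at least $7/8$. By Hoeffding's inequality, at least $3K_1/4$ batches are good, except with probability $e^{-K_1/32}\le\delta/2$.

Assume this event, and let $\lambda'_z$ be the median of the $\bar\lambda^{(j)}_z$. For each $z$, at least half of the batch means are at least as far from $\lambda_z$ as $\lambda'_z$ is. At least $K_1/4$ of these are good. Hence
\[
\frac{K_1}4\,|\lambda_z'-\lambda_z|^2\le\sum_{j\text{ good}}|\bar\lambda^{(j)}_z-\lambda_z|^2 .
\]
Summing against $\mu$ gives $\|\lambda'-\lambda\|_\rho\le\eta/4$.

Since $\hat\lambda_z=\max\{\kappa,\lambda_z'\}$, we have $|\hat\lambda_z-\lambda_z|\le|\lambda'_z-\lambda_z|+(\kappa-\lambda_z)_+$. Under (H1) the last term is zero. Under (H2), Theorem~\ref{th:structure} gives $\lambda_z^*\ge2p(0,0)-1\ge\kappa-8d^{-1/4}$. Therefore $\|(\kappa-\lambda)_+\|_\rho=\mc O(d^{-1/80})$, which is at most $\eta/4$ for large enough $C_1$.
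\end{proof}

\subsection{Estimation procedure}

The usual variance calculation uses the 3-design property of the Clifford group. It does not apply when the noise is correlated with the gate, so we use Eq.~\eqref{eq:second} in its place.

\begin{lemma}\label{le:var}
Under $\bf A1'$, for every state $\rho$ and every traceless Hermitian $A$, the snapshot of an estimation round satisfies
\[
(d+1)^2\,\E\bra sA\ket s^2\le7\|A\|_2^2 .
\]
\end{lemma}

\begin{proof}
In this proof $L$ denotes $L_W$, which is uniform. Put $A_L=d^{-1}\sum_{a\in L}A_aP_a$. The snapshot is an eigenvector of $A_L$, so
\[
\bra sA\ket s^2=\bra sA_L^2\ket s=d^{-1}\sum_{c\in L}\Tr(A_L^2P_c)\bra sP_c\ket s .
\]
By Eq.~\eqref{eq:mean}, the mean of $\bra sP_c\ket s$ given $L$ has absolute value at most $|\rho_c|$. Also $\E\Tr A_L^2=\|A\|_2^2/(d+1)$. Therefore
\begin{equation}\label{eq:var}
d(d+1)\,\E\bra sA\ket s^2\le\|A\|_2^2+\sum_{c\ne0}|\rho_c|\sqrt{v_c},\qquad v_c=\E\big[\Tr(A_L^2P_c)^2\,\big|\,c\in L\big].
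\end{equation}

Fix $c\ne0$ and let $g(a)=d^{-2}A_aA_{a+c}\Tr(P_aP_{a+c}P_c)$. Then $g(0)=0$ and $g(a+c)=\chi_c(a)g(a)$. So $f=2g$ is a well-defined real function on $c^\perp/\langle c\rangle$. Its sum over $L/\langle c\rangle$ is $\Tr(A_L^2P_c)$. Its total sum is $\Tr(A^2P_c)$, because the terms outside $c^\perp$ cancel in pairs. Moreover $\|f\|^2\le2d^{-2}\sum_aA_a^2A_{a+c}^2$. Applying Eq.~\eqref{eq:second} with $d/2$ in place of $d$ gives
\[
v_c\le\frac4{d^2}\Tr(A^2P_c)^2+\frac8{d^3}\sum_aA_a^2A_{a+c}^2 .
\]
By Parseval's identity, $\sum_{c\neq0}v_c\le(4\Tr A^4+8\|A\|_2^4)/d\le12\|A\|_2^4/d$, and $\sum_c\rho_c^2\le d$. Cauchy--Schwarz bounds the right side of Eq.~\eqref{eq:var} by $(1+\sqrt{12})\|A\|_2^2$. The claim follows from $(d+1)/d\le3/2$.
\end{proof}

We can now state and prove the precise form of Theorem~\ref{th:main-inf}.

\begin{theorem}\label{th:main}
Adopt the hypotheses and parameters of Theorem~\ref{th:cal}, and let
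\[
N_2=\lceil224\,\kappa^{-2}\eps^{-2}\rceil,\qquad K_2=\lceil32\ln(2M/\delta)\rceil .
\]
For every state $\rho$ and all Hermitian $O_1,\dots,O_M$ with $\Tr O_i^2\le1$, Protocol~\ref{proto} satisfies $\max_i|\hat o_i-\Tr(O_i\rho)|\le\eps$ with probability at least $1-\delta$. It uses
\[
R_C=\mc O\big(\Gamma\kappa^{-2}\eps^{-2}\log(2/\delta)\big),\qquad R_E=\mc O\big(\kappa^{-2}\eps^{-2}\log(2M/\delta)\big).
\]
\end{theorem}

\begin{proof}
Condition on calibration data with $\|\hat\lambda-\lambda\|_\rho\le\kappa\eps/2$. Equation~\eqref{eq:channel}, Cauchy--Schwarz and $\hat\lambda_z\ge\kappa$ give
\[
|\E\hat o_i^{(r)}-\Tr(O_i\rho)|=\Big|\sum_{z\ne0}\frac{\lambda_z-\hat\lambda_z}{\hat\lambda_z}\Tr\big(O_i\,\Pi_z\rho\big)\Big|\le\frac{\|\hat\lambda-\lambda\|_\rho}\kappa\le\frac\eps2 .
\]
The operator $A=\sum_{z\ne0}\hat\lambda_z^{-1}\Pi_z(O_i)$ is traceless and has $\|A\|_2\le1/\kappa$. By Lemma~\ref{le:var}, the variance of $\hat o_i^{(r)}$ is at most $7\kappa^{-2}$.

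By Chebyshev's inequality, a batch mean misses its expectation by more than $\eps/2$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-K_2/32}\le\delta/(2M)$. A union bound over the observables and the failure of calibration finishes the proof.
\end{proof}

\section{The effect of state preparation noise}\label{app:sp}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
By Eqs.~\eqref{eq:single} and~\eqref{eq:mean}, $\E\hat\lambda_z^{(r)}$ is linear in the input state and depends only on its diagonal. By Proposition~\ref{prop:round}(c), it is at most $\sqrt7$ in absolute value for each computational basis state. Replacing $\ket{\bm0}$ by $\rho_{\bm0}$ therefore changes it by at most $2\sqrt7\,\eta/600\le\eta/100$.

In Eq.~\eqref{eq:beta} we now have $\beta\le0.03\,\eta$, and the second moment is still at most $7$. The rest of the proofs of Theorems~\ref{th:cal} and~\ref{th:main} applies as written.
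\end{proof}

\section{Lower bounds}\label{app:lower}

We prove the three parts of Theorem~\ref{th:lower} in turn. Each compares two experiments whose target values differ by more than $2\eps$. By Pinsker's inequality, success requires relative entropy $\Omega(1)$ between their data.

\begin{proof}[Proof of (i)]
For each $U$, the restriction of $\omega$ to $L_U$ is a character, so some bit flip $e_U$ realizes it. Consider the device that applies $e_U$ with probability $(1-u)/2$, where $u\in[\kappa,1]$. All its fidelities are at least $(1+\kappa)/2$. Since $V$ preserves weights, it acts as a noiseless device with input $\frac{1+u}2\rho+\frac{1-u}2\mc T(\rho)$.

Take $O=\ket{\bm0}\!\bra{\bm0}$ and $\rho_t=\frac{1+t}2\ket{\bm0}\!\bra{\bm0}+\frac{1-t}2\ket{\bm1}\!\bra{\bm1}$. Time reversal exchanges $\ket{\bm0}\!\bra{\bm0}$ and $\ket{\bm1}\!\bra{\bm1}$. So any estimation round can be simulated from one $\pm1$ coin of mean $ut$, and any calibration round from one coin of mean $u$.

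The choices $(u,t)=(\kappa,\pm3\eps)$ have the same calibration coins, while their estimation coins have relative entropy $\mc O(\kappa^2\eps^2)$. This bounds $R_E$. For $\kappa=0$ the two experiments give identical data.

The choices $(u,t)=(\kappa,1)$ and $(\kappa/(1-5\eps),1-5\eps)$ have the same estimation coins. Their calibration coins have means at most $3/4$ that differ by $\mc O(\kappa\eps)$. This bounds $R_C$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mc Z$ apply $Z$ to the first qubit with probability $\gamma$. A device that applies $\mc Z$ before $V$ is allowed, because $\mc Z$ commutes with Pauli conjugations and has no effect with probability $1-\gamma$. On $\ket{\bm0}$ it behaves like the noiseless device.

Let $O=\rho=\ket+\!\bra+^{\otimes n}$. This device with input $\rho$ produces the same data as the noiseless device with input $\mc Z(\rho)$. The target values are $1$ and $1-\gamma$.
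\end{proof}

\begin{proof}[Proof of (iii)]
Put $\gamma=10\eps\le1/(2d)$. Call $L$ \emph{generic} if it meets each of the $3^n$ Lagrangians of Pauli product bases in at most $d^{1/8}$ points. The indicator of a Lagrangian has $\alpha=1$. By Eq.~\eqref{eq:moment} with $k=16$ and a union bound, a uniform $L$ fails to be generic with probability $\mc O((3/4)^n)$.

Choose a uniform perfect matching of the qubits, and let $\Phi$ be the projector onto the corresponding product of Bell pairs. Let $\mc C$ consist of the unions $z$ of matched pairs with $n/4\le|z|\le3n/4$. For a fixed $z$ of even weight $j$ in this range,
\begin{equation}\label{eq:match}
\Pr[z\in\mc C]=\binom{n/2}{j/2}\Big/\binom nj\le\binom nj^{-1/2}\le d^{-1/4}.
\end{equation}
The sector weights of $\Phi$ are uniform on the unions of pairs. By Chebyshev's inequality, $\mc C$ carries weight at least $1/2$. Define
\[
\rho_1=\tfrac12\Phi+\tfrac1{2d}I,\qquad\rho_0=\rho_1+\gamma\sum_{z\in\mc C}\Pi_z\rho_1 .
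\]
The perturbation has operator norm at most $\gamma/2$, so $\rho_0$ is a state. The expectation values of $O=\Phi$ differ by at least $\gamma/4>2\eps$.

Both experiments have purely classical bit flips. Experiment~0 has state $\rho_0$, and $\E[\xi(a)\mid L]=1/2$ for all nonzero $a\in L$. Experiment~1 has state $\rho_1$, and this mean is raised to $(1+\gamma)/2$ when $L$ is generic and $z(a)\in\mc C$. By Fourier inversion, every flip has probability at least $1/(2d)-\gamma/2\ge1/(4d)$. So both devices exist, and both have $\lambda_z\ge1/2$.

Every outcome also has probability at least $1/(4d)$. Bounding relative entropy by the $\chi^2$ divergence and using Parseval's identity, one round contributes at most
\[
4\sum_{a\in L_W}\big(\E_0\bra sP_a\ket s-\E_1\bra sP_a\ket s\big)^2
\]
to the relative entropy of experiment~0 with respect to experiment~1.

For a calibration round, this vanishes unless $L_U$ is generic. In that case it is $\gamma^2$ times the number of measured operators $Z^h$ with $h\in\mc C$, and at most $d^{1/8}$ operators $Z^h$ are measured. In experiment~0 the calibration settings are independent of the matching. By Eq.~\eqref{eq:match}, the average contribution is at most $\gamma^2d^{-1/8}$.

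For an estimation round, the contribution vanishes if $L_U$ is generic. Otherwise it is at most $\gamma^2$ times the number of measured stabilizers of $\Phi$. That number has second moment $\mc O(1)$ by Eq.~\eqref{eq:moment}. By Cauchy--Schwarz, the average contribution is $\mc O(\gamma^2(3/4)^{n/2})=\mc O(\gamma^2d^{-1/8})$.

By the chain rule, some matching gives total relative entropy $\mc O\big(\eps^2d^{-1/8}(R_C+R_E)\big)$. This proves the claim.
\end{proof}

\end{document}
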